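# Optimal Acceleration of Iterative Numerical Methods Using Learned Solution Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Machine learning is widely used to reduce the number of iterations of numerical solvers, most often by predicting an initial guess. We determine how much can be gained by predicting a probability distribution over solutions instead. Suppose that the prediction gives mass $\epsilon^{d}$, $d\ge1$, to the $\epsilon/4$-neighborhood of the solution. Then a contraction with rate $1-1/h$ can be solved to tolerance $\epsilon$ in $O(\sqrt{hd}\log(1/\epsilon))$ iterations, and a strongly convex problem with condition number $\kappa$ in $O((\kappa d)^{1/3}\log(1/\epsilon))$ iterations. Without a prediction, the optimal factors are $h$ and $\sqrt\kappa$. The bounds hold for every predicted distribution and do not depend on the number of unknowns. For deterministic solvers they are optimal up to absolute constants, from logarithmic $d$ up to the point where they meet the classical rates. Consequently, a negative log-likelihood is a valid surrogate loss for the number of iterations.

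## 1 Introduction

Design loops, inverse problems and time stepping all call the same iterative solver on many related problems. The solutions may have millions of coordinates, yet they often occupy a small part of the solution space. Data from earlier problems can reveal this part, and it is natural to ask how many iterations such knowledge saves.

Many learning-based methods use the data to choose an initial guess or a solver parameter [1, 2, 3]. Arisaka and Li [1] organize these methods as *meta-solving*. They argue that the right loss is the number of iterations needed to reach a tolerance, and show that the usual surrogate, the error after a fixed number of steps, can be arbitrarily misleading. Their analysis treats two tasks and one trainable scalar. Later theory covers generalization [2], several initial guesses [4] and libraries of stored solutions [5].

However, two basic questions remain. What is the smallest number of iterations that knowledge of the solutions makes possible? Which quantity should a model be trained to minimize in order to attain it? We answer both for general contractions and for smooth strongly convex minimization. Our contributions are as follows.

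1. In Section 2, we formulate meta-solving with a model that outputs a distribution, and we measure the prediction by the code length it assigns to the solution.
2. In Section 3, we construct a solver whose number of iterations is controlled by this code length alone. For contractions, the bound is the geometric mean of the code length and the classical iteration count. This yields a convex surrogate loss and an online training rule that needs no reference solutions.
3. In Section 4, we prove matching lower bounds for deterministic solvers. For minimization, we also show that the bound is optimal up to logarithms for randomized solvers, in expectation over a fixed task distribution.

## 2 Problem Formulation and Limits of Current Approaches

### 2.1 Meta-solving with Distributions

We work in $\mathbb R^n$ with the Euclidean norm and write $B(x,r)$ for a closed ball. A task $\tau$ has an iterative function $\phi$ with a unique fixed point $u_\tau\in B(0,1)$. We consider two classes of tasks.

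- **Contractions $\mathcal C_h$, $h\ge2$.** The map $\phi$ is $\lambda$-Lipschitz with $\lambda=1-1/h$. A query at $x$ returns $\phi(x)$.
- **Minimization problems $\mathcal G_\kappa$, $\kappa\ge2$.** Here $\phi(x)=x-\nabla f(x)$, where $f$ is $1/\kappa$-strongly convex and $\nabla f$ is $1$-Lipschitz. A query returns $f(x)$ and $\nabla f(x)$.

Let $H$ stand for $h$ or $\kappa$. The residual $\operatorname{res}(x)=\|\phi(x)-x\|$ satisfies
$$\|x-u_\tau\|/H\le \operatorname{res}(x)\le 2\|x-u_\tau\|. \tag{1}$$

A solver chooses each query from the earlier answers. Fix a tolerance $\epsilon\le1/e$ and put $J=\log(1/\epsilon)$. Following [1], the loss $\mathcal L_\epsilon(\tau)$ is the index of the first query with residual at most $\epsilon$. Only queries are counted, and computation between them is free.

A meta-solver $\Psi$ with weights $\omega$ maps the available description of a task to a Borel probability measure $Q=\Psi(\tau;\omega)$ on $B(0,1)$, which is handed to the solver.

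**Definition 2.1 (Code length).** The code length of $u$ under $Q$ at resolution $\rho$ is
$$I_\rho(Q,u)=-\log Q\big(B(u,\rho/4)\big).$$

**Example 1 (Generative models).** Let $Q$ be the image of the uniform law on $[0,1]^q$ under a network that is $\Lambda$-Lipschitz from the maximum norm, with $\Lambda\ge1$. If $u$ is in the range of the network, then $I_\epsilon\le q\log(4\Lambda/\epsilon)$. Thus $I_\epsilon/J$ plays the role of an intrinsic dimension.

**Example 2 (Stored solutions).** If $Q$ is uniform on $N$ vectors and one of them is within $\rho/4$ of $u$, then $I_\rho\le\log N$. A single initial guess is the case $N=1$.

To treat both classes together, we use the following notation.

| Class | Classical factor $R_0$ | Learned factor $R(d)$ |
|---|---|---|
| $\mathcal C_h$ | $h$ | $(hd)^{1/2}$ |
| $\mathcal G_\kappa$ | $\kappa^{1/2}$ | $(\kappa d)^{1/3}$ |

In both cases $R(d)<R_0$ exactly when $d<R_0$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

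### 2.2 Initial Guesses and Convex Prior Information

In high dimension and for small $\epsilon$, the optimal number of iterations without a prediction is $\Theta(R_0J)$ [6, 7, 8]. An initial guess with error $\rho$ replaces $J$ by $\log(\rho/\epsilon)$. It leaves the cost of each further digit unchanged.

Recent work shows that a known *convex* set of small Gaussian width, such as the $\ell_1$ ball, improves sublinear rates [9, 10, 11]. By restarting, [9] also obtains linear rates with factors $\kappa_1^{1/3}$ and $\kappa_1^{1/2}$, up to logarithms. These require strong convexity or monotonicity in $\ell_1$, and the resulting condition number $\kappa_1$ is at least $n$.

A learned distribution supplies no such convex set. Its mass near the solution is also controlled at only one scale. Treating it as a list of $e^{I_\epsilon}$ candidates at each of the $J$ scales would give a bound of order $R(I_\epsilon)J$, which is not a linear rate in Example 1. The difficulty is to pay for the code length once over all scales.

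## 3 An Optimal Approach to Accelerate Iterative Methods

### 3.1 Bounding the Number of Iterations

Our main result is the following. The proofs for this section are in Appendix B.

**Theorem 3.1.** *There is a deterministic solver, given only $Q$, $\epsilon$ and $H$, such that for every $n$, every $Q$ and every task $\tau$ in $\mathcal C_h$ or $\mathcal G_\kappa$,*
$$\mathcal L_\epsilon(\tau)=O\left(\inf_{\rho\ge\epsilon}\left[R\Big(1+\frac{I_\rho(Q,u_\tau)}{J}\Big)J+R_0\log\frac\rho\epsilon\right]\right). \tag{2}$$

Three choices of $\rho$ explain the bound. First, take $\rho=\epsilon$, let $N_0=R_0J$ be the classical count, and suppose that $I=I_\epsilon\ge J$. Then
$$\mathcal L_\epsilon=O\big(N_0^{1/2}I^{1/2}\big)\ \text{ on }\mathcal C_h,\qquad \mathcal L_\epsilon=O\big(N_0^{2/3}I^{1/3}\big)\ \text{ on }\mathcal G_\kappa .$$
In Example 1, the cost per digit as $\epsilon\to0$ is $O(\sqrt{hq})$ or $O((\kappa q)^{1/3})$. Learning thus gives a quadratic acceleration for general contractions, which admit none classically, and it improves on the exponent in Nesterov's rate.

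Second, take $\rho=8$, so that $I_\rho=0$. The solver is never more than a constant factor slower than the classical bound, however poor the prediction is.

Third, intermediate $\rho$ cover models that are accurate only to a resolution that the solver does not know.

### 3.2 The Solver

The solver keeps track of the points that are compatible with its queries. For a query $x$, put $g_x=(\phi(x)-x)/\operatorname{res}(x)$. On $\mathcal G_\kappa$, also put $\ell_x(v)=f(x)+\langle\nabla f(x),v-x\rangle$, and let $U$ be the smallest value of $f$ seen so far. A point $v$ *survives* if, for every past query $x$, we have $\|v-x\|\ge\epsilon/4$ and
$$\langle g_x,v-x\rangle\ge\frac{\|v-x\|}{3\sqrt h}\quad\text{on }\mathcal C_h,\qquad\qquad \ell_x(v)+\frac{\|v-x\|^2}{2\kappa}\le U\quad\text{on }\mathcal G_\kappa. \tag{3}$$

The set $V$ of survivors is closed and shrinks with every query. Let $Q_V$ be $Q$ conditioned on $V$. For $p\ge2$ define
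$$D_p(V)=\min_{c\in\mathbb R^n}\Big(\int_V\|v-c\|^p\,dQ(v)\Big)^{1/p}.$$
Given a minimizer $c$, let $p'=p/(p-1)$ and define the compact convex set
$$K=\Big\{c+\int\xi(v)(v-c)\,dQ_V(v):\ \|\xi\|_{L^{p'}(Q_V)}\le3\Big\}. \tag{4}$$

Call a probability measure $\nu$ *$s$-spread* if $\int\|v-x\|\,d\nu(v)\ge s$ for every $x$. The routine $\mathrm{Exclude}(K,s)$, constructed in Lemma B.3, makes queries until no $s$-spread measure on the survivors has its mean in $K$.

> **Algorithm 1.** Stop as soon as a query has residual at most $\epsilon$. For $p=2,4,8,\dots$:
>
> 1. **Search.** While $Q(V)>0$, repeat the following phase, up to $M=1+\lceil\log_2(4/\epsilon^3)\rceil$ times. Compute $c$, $K$ and $r=D_p(V)/Q(V)^{1/p}$. Query $c$. If $r>0$, run $\mathrm{Exclude}(K,r/4)$.
> 2. **Refine.** Run $\lceil R(p)J\rceil$ classical steps. On $\mathcal C_h$, iterate $\phi$ from the query of least residual. On $\mathcal G_\kappa$, run Nesterov's method from the query of least value, querying every iterate.

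**Proposition 3.2.** *Round $p$ makes $O(R(p)J)$ queries. If its search ends before the solver stops, then $Q(V)\le\epsilon^p$ at that time.*

The reason is that every phase halves the single quantity $Q(V)^{1/p}D_p(V)$. Either much of the predicted mass is eliminated, or the remaining mass concentrates at a smaller scale. Both factors are monotone, so no progress is lost when the solver has to return to a coarser scale.

### 3.3 Surrogate Problem

Theorem 3.1 tells us what to train. Put $\tilde{\mathcal L}(\tau;\omega)=I_\epsilon(\Psi(\tau;\omega),u_\tau)$. This is a negative log-likelihood at the resolution of the solver. It is convex in the predicted distribution and involves no unrolled iterations.

**Corollary 3.3.** *For every task distribution $P$ on $\mathcal C_h$ or $\mathcal G_\kappa$ and every $\omega$, Algorithm 1 satisfies*
$$\mathbb E_{P}[\mathcal L_\epsilon]=O\Big(R\big(1+\mathbb E_P[\tilde{\mathcal L}(\tau;\omega)]/J\big)\,J\Big). \tag{5}$$
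*Furthermore, let $\pi$ be a probability distribution on a countable set of weights. There is an online rule, using only the queries of the solver, such that for every sequence $\tau_1,\dots,\tau_N$ and every $\omega$,*
$$\frac1N\sum_{t=1}^N\mathcal L_\epsilon(\tau_t)=O\left(R\Big(1+\frac{\sum_t\tilde{\mathcal L}(\tau_t;\omega)+\log(1/\pi(\omega))}{NJ}\Big)J\right). \tag{6}$$

In [1], the solution error fails as a surrogate because it weights easy and difficult tasks incorrectly. Inequality (5) holds for any mixture of difficulties. Inequality (6) charges every query made during training.

## 4 Optimality

We now show that the function $R$ cannot be improved. The proofs are in Appendix C.

**Theorem 4.1.** *Let $H\ge256$, $\epsilon\le H^{-3}$ and $\log H\le d\le R_0$. For each of the two classes there are $n$ and a set $S\subset B(0,1)$ with $|S|\le\epsilon^{-d}$ with the following property. Every deterministic solver, even one that knows $S$, has a task with $u_\tau\in S$ and $\mathcal L_\epsilon(\tau)=\Omega(R(d)J)$.*

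Apply Theorem 3.1 with $Q$ uniform on $S$. For such $H$ and $\epsilon$ and all $d\ge\log H$, the deterministic minimax cost of solving a task whose solution is one of $\epsilon^{-d}$ known candidates is therefore
$$\Theta\big(\min\{\sqrt{hd},\,h\}\log(1/\epsilon)\big)\quad\text{and}\quad\Theta\big(\min\{(\kappa d)^{1/3},\sqrt\kappa\}\log(1/\epsilon)\big)$$
on $\mathcal C_h$ and $\mathcal G_\kappa$, respectively.

The objective of meta-solving is an expectation, so we also give a lower bound of that form.

**Theorem 4.2.** *There is an absolute $c_0>0$ such that the following holds for $1\le d\le c_0\sqrt{\kappa/\log\kappa}$ and $\epsilon\le\kappa^{-8}$. There is a task distribution on $\mathcal G_\kappa$, with $u_\tau$ uniform on at most $\epsilon^{-d}$ points, on which every randomized solver has*
$$\mathbb E[\mathcal L_\epsilon]=\Omega\big((\kappa d)^{1/3}J/\log^{4/3}\kappa\big).$$

The hard tasks in both theorems are nonlinear, and the sets of solutions are chosen to be difficult. Linear systems or special distributions may allow faster solvers.

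## 5 Conclusion

We determined the optimal rate at which the code length of a solution converts into iterations of a solver. A learned distribution changes the dependence on the condition number, and log-likelihood is a training loss that guarantees this gain.

Two questions are left open. Algorithm 1 computes high-dimensional centroids, and we make no claim about its arithmetic cost. Also, for randomized solvers on $\mathcal C_h$, our lower bound has only the exponent $1/3$ inherited from Theorem 4.2.

## Appendix A. Placing related works in the framework

**Predictions.** The initial guesses of [1, 2] correspond to point masses $Q$. The portfolios and libraries of [4, 5] correspond to finitely supported $Q$. Predicting a distribution and paying for its entropy appears in [12] for one-dimensional binary search, where there is no condition number. The rule behind (6) is the standard Bayesian mixture for log loss.

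**Upper bounds.** The closest works are [9, 10, 11], which bound the number of deep cuts in a convex set by the movement of Steiner points or related centers. The alternative between a deep cut and a descent step in Lemma B.3 follows [9, 11] and the level methods of [13]. We replace the Steiner point by the centroid of a Gaussian thickening, which avoids a logarithmic loss. Centroids of sets thickened by a ball appear in [14]. The set (4) is an $L_p$ centroid body [15]. Its use to reduce an arbitrary prediction to convex problems (Lemma B.4) is the main new step.

**Lower bounds.** Smoothed maxima with offsets go back to [6, 16]. Nested levels with a common quadratic part appear in [17], and exponential offsets against randomized methods appear in [9]. Our constructions must additionally keep the solution in a small finite set across all scales. The contraction in Appendix C.2 appears to be new.

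## Appendix B. Proofs in Section 3

Write $u=u_\tau$ and, on $\mathcal G_\kappa$, $f^*=f(u)$. Call a query $x$ *$\rho$-good* if $\operatorname{res}(x)\le\rho$ on $\mathcal C_h$, or if $f(x)-f^*\le\rho^2/8$ on $\mathcal G_\kappa$. Since $\|\nabla f\|^2\le2(f-f^*)$, an $\epsilon$-good query stops the solver. Statements about a routine refer to the case in which the solver does not stop during it.

**Lemma B.1.** *If $\rho\ge\epsilon$ and no query is $\rho$-good, then $B(u,\rho/4)\subset V$.*

*Proof.* Let $v\in B(u,\rho/4)$ and let $x$ be a query. Every point within $\rho/2$ of $u$ is $\rho$-good, so $\|v-x\|\ge\rho/4\ge\epsilon/4$.

On $\mathcal G_\kappa$, the left side of the condition in (3) is at most $f(v)\le f^*+\rho^2/32\le U$.

On $\mathcal C_h$, put $e=\operatorname{res}(x)>\rho$. Expanding $\|\phi(x)-u\|^2\le(1-1/h)\|x-u\|^2$ gives
$$\langle g_x,u-x\rangle\ge \frac e2+\frac{\|u-x\|^2}{2he}.$$
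Since $\|v-u\|\le e/4$,
$$\langle g_x,v-x\rangle\ge\frac e4+\frac{\|u-x\|^2}{2he}\ge\frac{\|u-x\|}{\sqrt{2h}}.$$
By (1), $\|v-x\|\le\|u-x\|+e/4\le\frac32\|u-x\|$. This gives (3). ∎

Let $G$ be a standard Gaussian vector. For a nonempty compact convex set $K$, define its Gaussian width and Wills functional by
$$w(K)=\mathbb E\max_{v\in K}\langle G,v\rangle,\qquad \mathcal W_\sigma(K)=\int\psi_K,\qquad \psi_K(y)=\frac{e^{-\operatorname{dist}(y,K)^2/(2\sigma^2)}}{(2\pi\sigma^2)^{n/2}} .$$
The function $\psi_K$ is log-concave. Let $z_\sigma(K)$ be its centroid. We use two known facts.

- For a bounded centered Gaussian process, $\mathbb E\exp\sup_t(X_t-\frac12\mathbb EX_t^2)\le\exp\mathbb E\sup_tX_t$ [18]. This is a form of an inequality of McMullen.
- A half-space containing the centroid of a log-concave probability density has mass at least $1/e$ [19].

Call a step from $K$ to $K'\subset K$ *$\sigma$-deep* if some unit vector $g$ satisfies $\langle g,v-z_\sigma(K)\rangle\ge2\sigma$ for all $v\in K'$.

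**Lemma B.2.** *A decreasing sequence of nonempty compact convex subsets of $K$ has at most $4w(K)/\sigma$ steps that are $\sigma$-deep.*

*Proof.* Substitute $y=\sigma G$ and apply the first fact to $X_v=\langle G,v\rangle/\sigma$. This gives $\mathcal W_\sigma(K)\le e^{w(K)/\sigma}$. The functional is monotone and equals $1$ on singletons. It therefore suffices to show that a deep step multiplies it by at most $3/4$.

Consider a deep step from $K_1$ to $K_2$, and let $E=\{y:\langle g,y-z_\sigma(K_1)\rangle\le0\}$. For $y\in E$ and $v\in K_2$,
$$\|y+2\sigma g-v\|^2\le\|y-v\|^2-4\sigma^2 .$$
Hence $\psi_{K_2}(y)\le e^{-2}\psi_{K_2}(y+2\sigma g)$ on $E$. Outside $E$ we use $\psi_{K_2}\le\psi_{K_1}$ and the second fact. Together,
$$\mathcal W_\sigma(K_2)\le e^{-2}\,\mathcal W_\sigma(K_2)+(1-e^{-1})\,\mathcal W_\sigma(K_1).$$
So $\mathcal W_\sigma(K_2)\le\mathcal W_\sigma(K_1)/(1+e^{-1})\le\frac34\mathcal W_\sigma(K_1)$. ∎

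**Lemma B.3 (Exclude).** *Let $K$ be nonempty, compact and convex, let $s>0$ and $p\ge2$, and suppose that $w(K)\le W:=12\sqrt p\,s$. With $O(R(p))$ queries one can ensure that no $s$-spread probability measure on $V\cap B(0,1)$ has its mean in $K$.*

*Proof for $\mathcal C_h$.* Put $\sigma=s/(6\sqrt h)$ and $K_0=K$. While $K_t\neq\emptyset$, query $x=z_\sigma(K_t)$ and set
$$K_{t+1}=\{v\in K_t:\langle g_x,v-x\rangle\ge2\sigma\}.$$
By Lemma B.2, this ends within $1+4W/\sigma=O(\sqrt{hp})$ queries.

Integrating (3) shows that the mean of an $s$-spread measure on the survivors satisfies all these cuts. Since the last set is empty, the mean is not in $K$.

*Proof for $\mathcal G_\kappa$.* Put $\delta=s^2/(2\kappa)$ and
$$\gamma=U-\min_{v\in K}\max_x\ell_x(v),$$
where $x$ ranges over past queries. The gap $\gamma$ never increases. By (3) and Jensen's inequality, the mean $\bar v$ of an $s$-spread measure on the survivors satisfies $\ell_x(\bar v)\le U-\delta$ for all $x$. It thus suffices to achieve $\gamma<\delta$.

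Query any $x_0\in K$, and then a minimizer $x_1$ of $\ell_{x_0}$ on $K$. Smoothness gives $\gamma\le\frac12\|x_1-x_0\|^2$. A segment of length $l$ has Gaussian width $l/\sqrt{2\pi}$, so $\gamma\le\pi W^2$.

Now suppose that $\gamma\le2\Delta$ for some $\Delta\le2W^2$. We show how to achieve $\gamma<\Delta$. Put $\theta=(\Delta/(2W^2))^{1/3}\le1$ and $\sigma=W\theta/\sqrt2$. The set
$$K_\Delta=\{v\in K:\ell_x(v)\le U-\Delta\text{ for all queries }x\}$$
shrinks over time, and it is empty exactly when $\gamma<\Delta$. While it is nonempty, let $z=z_\sigma(K_\Delta)$ and let $y$ be a query with $f(y)=U$. Query $x=(1-\theta)y+\theta z$ and then $x-g$, where $g=\nabla f(x)$. There are two cases, in which $U$ denotes its value before these queries.

*Deep cut.* If $\ell_x(z)>U-\Delta+2\sigma\|g\|$, then every point $v$ of the new $K_\Delta$ has $\langle-g,v-z\rangle>2\sigma\|g\|$. By Lemma B.2, this happens at most $1+4W/\sigma\le7/\theta$ times.

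*Descent.* Otherwise,
$$f(x)=(1-\theta)\ell_x(y)+\theta\ell_x(z)\le U-\theta\Delta+2\theta\sigma\|g\|,$$
and therefore
$$f(x-g)\le f(x)-\tfrac12\|g\|^2\le U-\theta\Delta+2\theta^2\sigma^2=U-\theta\Delta/2 .$$
So $\gamma$ drops by at least $\theta\Delta/2$. This happens at most $1+2/\theta$ times.

Apply this procedure for $\Delta=2W^2,W^2,\dots$, ending with the first value that is at most $\delta$. The costs form a geometric series with sum $O((W^2/\delta)^{1/3})=O((\kappa p)^{1/3})$. ∎

**Lemma B.4.** *A phase of Algorithm 1 makes $O(R(p))$ queries and at least halves $Q(V)^{1/p}D_p(V)$.*

*Proof.* If $r=0$, the product is already zero, so assume $r>0$. Let $V$ and $V'$ be the survivors before and after the phase. Integrals and $L^p$ norms below refer to $Q_V$.

By $L^p$ duality and Jensen's inequality,
$$w(K)=3\,\mathbb E\|\langle G,\cdot-c\rangle\|_{L^p}\le3\Big(\int\mathbb E|\langle G,v-c\rangle|^p\Big)^{1/p}\le3\sqrt p\,r .$$
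Thus Lemma B.3 applies with $s=r/4$.

Both factors of the product are monotone in $V$. Suppose that neither halves, so that $Q_V(V')>2^{-p}$ and $D_p(V')>D_p(V)/2$.

Put $\xi_1=\mathbf 1_{V'}/Q_V(V')$ and $c_1=\int v\,\xi_1(v)$. Then $\|\xi_1\|_{L^{p'}}=Q_V(V')^{-1/p}<2$.

The function $\mathbf 1_{V'}(v)\|v-c_1\|$ has $L^p$ norm at least $D_p(V')/Q(V)^{1/p}>r/2$. By duality there is $\xi_2\ge0$, supported on $V'$, such that
$$\|\xi_2\|_{L^{p'}}=1,\qquad\int\xi_2(v)\|v-c_1\|>r/2 .$$

Let $\alpha=\int\xi_2\le1$, and let $\nu$ have density $(\xi_1+\xi_2)/(1+\alpha)$. This is a probability measure on $V'\cap B(0,1)$. Its density has $L^{p'}$ norm at most $3$, so its mean lies in $K$. For any $x$, apply Jensen's inequality to the $\xi_1$ term and the triangle inequality to the $\xi_2$ term:
$$\int\|v-x\|\,d\nu\ge\frac{\|c_1-x\|+r/2-\alpha\|c_1-x\|}{1+\alpha}\ge\frac r4 .$$
So $\nu$ is $r/4$-spread, contrary to Lemma B.3. ∎

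*Proof of Proposition 3.2.* The query count follows from Lemma B.4 and $M=O(J)$.

Suppose that the set $V^*$ of survivors after the search has $Q(V^*)>\epsilon^p$. Let $V$ and $c$ belong to the start of the last phase. Since $c$ is queried, $\|v-c\|\ge\epsilon/4$ on $V^*\subset V$. Hence
$$Q(V)^{1/p}D_p(V)\ge\frac\epsilon4\,Q(V^*)^{2/p}>\frac{\epsilon^3}4 .$$
However, this product is at most $1$ initially and has been halved $M-1$ times. So it is at most $\epsilon^3/4$, a contradiction. ∎

*Proof of Theorem 3.1.* Fix $\rho\ge\epsilon$ with $I_\rho<\infty$. Let $p$ be the first round with
$$p>I_\rho/J\qquad\text{and}\qquad R(p)J\ge2R_0\log(\rho/\epsilon).$$
Then $Q(B(u,\rho/4))>\epsilon^p$. If the solver has not stopped by the end of this round's search, Proposition 3.2 and Lemma B.1 show that some query is $\rho$-good. The refinement therefore starts from a $\rho$-good point $x_0$.

On $\mathcal C_h$, each step multiplies the residual by at most $1-1/h$. On $\mathcal G_\kappa$, Nesterov's method satisfies [7, Section 2.2]
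$$f(x_t)-f^*\le2(1-\kappa^{-1/2})^t(f(x_0)-f^*),$$
so $\operatorname{res}(x_t)^2\le\rho^2e^{-t/\sqrt\kappa}$. In both cases the solver stops by the end of round $p$.

The round budgets grow geometrically, so the total cost is $O(R(p)J)$. The minimality of $p$ gives (2). ∎

*Proof of Corollary 3.3.* Inequality (5) follows from (2) with $\rho=\epsilon$ and the concavity of $R$.

For (6), let $\hat V$ be the set of survivors just before the final query. If the solver stops in a round $p\ge4$, then $Q(\hat V)\le\epsilon^{p/2}$ by Proposition 3.2. In all cases, therefore,
$$\mathcal L_\epsilon=O\big(R(1-J^{-1}\log Q(\hat V))\,J\big).$$
Lemma B.1 gives $B(u,\epsilon/4)\subset\hat V$.

Write $Q_{t,\omega}=\Psi(\tau_t;\omega)$ and start from $\pi_1=\pi$. Solve task $t$ with $Q_t=\sum_\omega\pi_t(\omega)Q_{t,\omega}$, and then update
$$\pi_{t+1}(\omega)\propto\pi_t(\omega)\,Q_{t,\omega}(\hat V_t).$$
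The normalizing constants telescope, so for every $\omega$,
$$\prod_tQ_t(\hat V_t)\ge\pi(\omega)\prod_tQ_{t,\omega}(\hat V_t)\ge\pi(\omega)\,e^{-\sum_t\tilde{\mathcal L}(\tau_t;\omega)} .$$
If a normalizing constant vanishes, the right side of (6) is infinite. Otherwise, take logarithms and use the concavity of $R$. ∎

## Appendix C. Proofs in Section 4

### C.1 The set of solutions and the marking game

Split $\mathbb R^n$ into $b$ blocks of $k$ coordinates. Given scales $r_j$ and an $m$-element subset $A_j$ of each block, put
$$u=\sum_{j=1}^b\frac{r_j}{\sqrt m}\mathbf 1_{A_j},\qquad a=\frac{\sqrt m}k,\qquad a_j=ar_j .$$
Let $u^{<j}$ be the sum over the blocks before $j$, so that $u^{<b+1}=u$. Let $X$ be the set of vectors $y\ge0$ whose entries in block $j$ sum to $r_j\sqrt m$ for each $j$. Then $u\in X$, and every $y\in X$ has an entry of size at least $a_j$ in block $j$.

We always have $r_1\le1/4$ and $r_{j+1}\le r_j/4$. Hence $\|u\|\le1$ and $\|u-u^{<j}\|^2\le2r_j^2$. For $j'>j$, the vector $u^{<j'}-u^{<j}$ is nonnegative and orthogonal to $u^{<j}$. It follows that
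$$\|y-u^{<j'}\|^2\le\|y-u^{<j}\|^2+2r_j^2\qquad(y\ge0,\ j'>j). \tag{7}$$

**Parameters for Theorem 4.1.** Take $r_j=4^{-j}$, $b=\lfloor J/3\rfloor$ and $m=\lceil d/256\rceil$. Put
$$k^*=(hm/32)^{1/2}\ \text{ on }\mathcal C_h,\qquad k^*=(\kappa m/32)^{1/3}\ \text{ on }\mathcal G_\kappa .$$
The conditions $d\le R_0$ and $H\ge256$ give $2m\le k^*\le H$. Let $k$ be the largest multiple of $2m$ not exceeding $k^*$. Then $k=\Omega(R(d))$ and $a^2\ge32/H$.

Divide each block into groups of $2m$ coordinates. Let $S$ consist of all $u$ for which each $A_j$ lies inside one group. Since $d\ge\log H$,
$$\log|S|\le b\log(k4^m)\le dJ .$$

**The game.** All blocks start open. At step $t$, let $O_t$ be the set of coordinates in open blocks, and let $j_t$ be the first open block. After seeing the query $x_t$, the adversary marks a coordinate $i_t\in O_t$, with repetitions allowed. A block closes once it has received $k/2$ marks or has been the first open block for $k/2$ steps.

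When block $j$ closes, one of its groups has at most $m$ marked coordinates. The adversary chooses $A_j$ among the unmarked coordinates of that group. Thus $u\in S$ and $u_{i_t}=0$ for all $t$.

The game ends at the step $T$ at which the last block closes. Each step advances two counters, so
$$T\ge bk/4=\Omega(R(d)J).$$

In C.2 and C.3 we construct a task with solution $u$ that has two properties:

1. Its answer at $x_t$ is determined by the choices made up to step $t$.
2. We have $\|x_t-u\|\ge a_b/2$ for all $t\le T$.

The first property means that this one task reproduces the whole interaction. The second, with (1) and $4^{-b}\ge\sqrt\epsilon$, gives
$$\operatorname{res}(x_t)\ge\frac{a4^{-b}}{2H}>H^{-3/2}\sqrt\epsilon\ge\epsilon .$$
Together they prove Theorem 4.1.

### C.2 Theorem 4.1 for contractions

Let $\Pi$ be the projection onto $X$. The adversary marks a coordinate $i_t$ at which $\Pi x_t$ is largest over $O_t$.

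**The task.** The map is built from one pass of bubble sort. Let $\mathsf S_i$ act on $(y,c)\in\mathbb R^n\times\mathbb R$ by replacing $(y_i,c)$ with $(\min\{y_i,c\},\max\{y_i,c\})$. Sorting two numbers is $1$-Lipschitz, and hence so is
$$x\mapsto(N(x),c(x))=\mathsf S_{i_T}\cdots\mathsf S_{i_1}(\Pi x,0).$$

Let $\Gamma:[0,\infty)\to\mathbb R^n$ be piecewise linear with $\Gamma(0)=u$, $\Gamma(a_j)=u^{<j}$ for $j\le b$, and $\Gamma=0$ on $[a_1,\infty)$. This path is $2/a$-Lipschitz. Define
$$\phi(x)=\lambda^2N(x)+(1-\lambda^2)\,\Gamma(c(x)).$$

We have $(1-\lambda^2)\,4/a^2\le8/(ha^2)\le1/4\le\lambda^2$. By convexity of the squared norm,
$$\|\phi(x)-\phi(x')\|^2\le\lambda^2\big(\|N(x)-N(x')\|^2+|c(x)-c(x')|^2\big)\le\lambda^2\|x-x'\|^2 .$$
Since $u$ vanishes on all marked coordinates, $N(u)=u$ and $c(u)=0$. So $\phi\in\mathcal C_h$, and its fixed point is $u$.

**Property 1.** Let $y=\Pi x_t$. During the pass, $c$ never decreases and the other entries never increase. After $\mathsf S_{i_t}$, we have
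$$c\ge y_{i_t}=\max_{i\in O_t}y_i\ge a_{j_t}.$$
All later marks lie in $O_t$, so all later comparisons leave the vector unchanged. Moreover, for $c\ge a_{j_t}$, the value $\Gamma(c)$ depends only on the blocks before $j_t$, which are closed.

**Property 2.** We have $\|x_t-u\|\ge\|y-u\|\ge y_{i_t}\ge a_b$. ∎

### C.3 Theorem 4.1 for minimization

Put $\mu=1/(\kappa-1)\le2/\kappa$. Let $F$ be a $\mu$-strongly convex function on a compact convex set, equal to $+\infty$ elsewhere. Its Moreau envelope
$$f(x)=\min_y\big\{F(y)+\tfrac12\|x-y\|^2\big\}$$
is $1$-smooth and $1/\kappa$-strongly convex, and it has the same minimizer as $F$. The minimizing point $y=\operatorname{prox}_F(x)$ is a $1$-Lipschitz function of $x$, and $\nabla f(x)=x-y$.

**The task.** Let $s_j=a_j/(4k)$. The bound $k^3\le\kappa m/32$ gives
$$\mu r_j^2\le s_ja_j/4. \tag{8}$$
At step $t$, write $j=j_t$. Let $e_t\le k/2-1$ count the earlier steps with the same first open block, and set
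$$\beta_t=\frac{a_j}4+2s_je_t,\qquad F_t(y)=\frac\mu2\|y-u^{<j}\|^2+s_j(y_{i_t}-\beta_t).$$
Note that $\beta_t+2s_j\le a_j/2$.

Finally, put $F_{T+1}(y)=\frac\mu2\|y-u\|^2$, and let $f$ be the envelope of $F=\max_tF_t$ on $X$. By (8), $F_t(u)\le0$ for every $t$. Since $F\ge F_{T+1}\ge0$, the minimizer is $u$.

**Choice of the mark.** For each $i\in O_t$, consider the candidate for $F_t$ obtained by taking $i_t=i$. Let $\hat F$ be the maximum on $X$ of $F_1,\dots,F_{t-1}$ and all these candidates. Put $\hat y=\operatorname{prox}_{\hat F}(x_t)$, and let $i_t$ maximize $\hat y_i$ over $O_t$.

Let $F^t=\max_{t'\le t}F_{t'}$ on $X$, and put $y=\operatorname{prox}_{F^t}(x_t)$. By optimality, $x_t-\hat y$ is a normal vector of $X$ at $\hat y$ plus a convex combination of gradients of the pieces of $\hat F$ that are active at $\hat y$. If any candidate is active, then so is $F_t$.

Replace the gradient of each candidate in this combination by that of $F_t$. This changes the sum by a vector $e$ with $\|e\|\le\sqrt2s_j$, and it produces a subgradient of $F^t$ at $\hat y$. Hence $\hat y=\operatorname{prox}_{F^t}(x_t+e)$, so $\|y-\hat y\|\le\sqrt2s_j$. It follows that
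$$a_j\le Y:=\max_{i\in O_t}y_i\le y_{i_t}+2s_j . \tag{9}$$

**Property 1.** We claim that $F_{t'}(y)\le F_t(y)$ for all $t'>t$.

If $j_{t'}=j$, then $\beta_{t'}\ge\beta_t+2s_j$, and the claim follows from (9). For all other $t'$, including $T+1$, inequalities (7) and (8) give
$$F_{t'}(y)-\frac\mu2\|y-u^{<j}\|^2\le\mu r_j^2+\frac{s_jY}4\le\frac{s_jY}2 .$$
For $F_t$, the same difference is at least $s_j(Y-2s_j-\beta_t)\ge s_jY/2$. This proves the claim.

Thus $F\ge F^t$ with equality at $y$. So $y=\operatorname{prox}_F(x_t)$, and both $f(x_t)$ and $\nabla f(x_t)$ are determined by $F^t$.

**Property 2.** Since $\operatorname{prox}_F(u)=u$, inequality (9) gives $\|x_t-u\|\ge\|y-u\|\ge y_{i_t}\ge a_b/2$. ∎

### C.4 Proof of Theorem 4.2

**The distribution.** We keep the notation of C.1 and the value of $\mu$, and now take
$$r_j=\kappa^{-j},\quad m=\lfloor d\rfloor,\quad k=\Big\lfloor\Big(\frac{\kappa m}{2048\log\kappa}\Big)^{1/3}\Big\rfloor,\quad b=\Big\lfloor\frac J{\log\kappa}\Big\rfloor-3\ge\frac J{2\log\kappa}.$$
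For small $c_0$, the assumption on $d$ implies $400m\le k\le\kappa$. Put $\eta_j=a_j/(16\log\kappa)$ and $s_j=\eta_j/(4k)$. Then $\mu r_j^2\le s_ja_j/16$, and in particular $\mu r_j\le s_j$.

Restrict $X$ by the further constraints $y_i\le r_j/\sqrt m$ on block $j$, and write $X=\prod_jX_j$.

Draw each $A_j$ uniformly among the $m$-subsets of block $j$. For every $i$ in block $j$, let $\beta_i$ be $a_j/8$ plus an exponential variable of mean $\eta_j$. All draws are independent. Let $F$ be the maximum on $X$ of $\frac\mu2\|y-u\|^2$ and the pieces
$$\frac\mu2\|y-u^{<j}\|^2+s_j(y_i-\beta_i),\qquad i\text{ in block }j,\ i\notin A_j .$$
Let $f$ be its envelope. As before, the minimizer is $u$. It is uniform on at most $k^{mb}\le\epsilon^{-d}$ points.

**What an answer depends on.** Fix a query $x$ and a block $j$, and let $y=\operatorname{prox}_F(x)$. Write $y^{(j)}$ for the restriction to block $j$. On this block, the gradient of any piece is $\mu y^{(j)}$ plus a vector of norm at most $s_j$. The optimality condition therefore gives
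$$\|y^{(j)}-z\|\le s_j,\qquad\text{where } z=\Pi_{X_j}\big(x^{(j)}/(1+\mu)\big).$$

Call $z_i-\beta_i$ the *score* of $i$. Let $\theta$ be the largest score of a nonmember of $A_j$ in block $j$. Pieces of this block with score below $\theta-2s_j$ are inactive at $y$.

Suppose that $\theta\ge a_j/4$, and subtract $\frac\mu2\|y-u^{<j}\|^2$ from the value of every piece at $y$. Some piece of block $j$ then has value at least $s_j(\theta-s_j)>s_ja_j/5$. By (7), the pieces of later blocks and the final quadratic have value at most
$$\mu r_j^2+s_jr_j/\kappa^2\le s_ja_j/8,$$
so they are inactive.

Deleting inactive pieces changes neither $y$ nor $f(x)$. Hence the answer is determined by the earlier blocks and by the coordinates of block $j$ with score at least $\theta-2s_j$. Also, some nonmember has $y_i>a_j/5$, so
$$\operatorname{res}(x)>\frac{a_b}{5\kappa}\ge\kappa^{-b-3}\ge\epsilon .$$

**Exposing the randomness.** Condition on the random seed of the solver. We keep a current block $j$, initially $1$.

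Given a query, we *visit* block $j$ by lowering a threshold from $+\infty$. When the threshold meets the score of a new coordinate $i$, we expose $\beta_i$ and whether $i\in A_j$. The first score of a nonmember that it meets, new or old, is $\theta$. We continue down to $\theta-2s_j$.

If $\theta\ge a_j/4$, the exposed data determine the answer, and the query does not stop the solver. Otherwise we expose the whole block and visit block $j+1$ with the same query. The solver cannot stop until all $b$ blocks have been passed.

Throughout this process, the unexposed $\beta_i$ are conditionally independent, and each is a known lower bound plus an exponential variable with its original mean. The unexposed members of $A_j$ form a uniform subset of the unexposed coordinates. Later blocks are untouched.

**Time spent in a block.** Condition on reaching block $j$, and consider its first $T_0=\lfloor k/400\rfloor$ visits, or all visits if there are fewer.

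A visit exposes at most one nonmember at level $\theta$. After that, each unexposed coordinate falls in the remaining window with probability at most $2s_j/\eta_j=1/(2k)$. So a visit exposes at most two nonmembers in expectation. We exclude three events.

- These visits expose at least $k/32$ nonmembers. By Markov's inequality, this has probability at most $0.16$.
- The first $\lfloor k/16\rfloor$ coordinates in the order of exposure include more than $m/2$ members. Their labels are drawn without replacement, so this has probability at most $1/8$.
- Some $\beta_i$ in the block exceeds $a_j/4$. This has probability at most $k\kappa^{-2}\le1/400$.

With probability at least $1/2$, none of them occurs. In that case fewer than $k/32+m\le k/16$ coordinates are exposed during these visits, and at most $m/2$ of them are members.

At each of these visits, the exposed members carry at most half of $\sum_iz_i=r_j\sqrt m$, because $z_i\le r_j/\sqrt m$. Some other coordinate thus has $z_i\ge a_j/2$, and so its score is at least $a_j/4$. This coordinate is a nonmember or is still unexposed, and in both cases its score is at most $\theta$. Hence $\theta\ge a_j/4$.

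With conditional probability at least $1/2$, block $j$ therefore answers $T_0$ queries. If some block is never reached, then $\mathcal L_\epsilon=\infty$. Summing over the blocks gives
$$\mathbb E[\mathcal L_\epsilon]\ge\frac{bT_0}2=\Omega\big((\kappa d)^{1/3}J/\log^{4/3}\kappa\big).\qquad∎$$
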